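# On Peaking from Stabilizing Gains in Adaptive Control with Closed-loop Reference Models: A Root Locus Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds for adaptive systems with Closed-loop Reference Models (CRMs) grow with the ratio of the model feedback gain $\ell$ to the adaptation gain $\gamma$. We ask whether this peaking can occur when the initial controller already stabilizes the plant. For single-input plants with accessible states, $\ell\ge1$, and commands of bounded variation, the answer is given by an explicit segment of a root locus. If the segment lies in the open left half-plane, the worst peak for data of size $R$ is of order $R$, uniformly in the gains. If it enters the open right half-plane, the worst peak is of order $R+\sqrt{\ell/\gamma}$, and arbitrarily small pulses produce the second term. This can happen for a stable second-order plant at rest with zero initial gains. Under further hypotheses the peak also occurs with a constant command and survives small disturbances. The upper bound holds for every bounded command and needs no projection algorithm.

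## I. Introduction

Adaptation is often added to a loop that is already stable. The gains are then adjusted slowly, in the expectation that the response will stay comparable to that of the initial loop. In this paper we determine when this expectation is justified for CRM-adaptive systems.

Feedback of the tracking error into the reference model appears in [3]–[5]. Gibson, Annaswamy and Lavretsky [1], [2] showed that it can reduce oscillations, but that the closed-loop model may depart from the open-loop model which the plant is meant to follow. They measured this departure by a *peaking exponent*, the power of $\ell$ in a bound on its supremum. For $\gamma=\ell$ they obtained the exponent $1/2$, and lowered it to zero by means of projection. For other tunings their bound contains the term $\sqrt{\ell/\gamma}$. Later work modified the feedback term [6] and examined convergence rates [7]. The peaking results in [1], [2] are upper bounds, and the peak simulated in [1] starts from an unstable loop.

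Large transients in other adaptive systems have a long history. Poor transient behavior is discussed in [8], and bursting under perturbations in [9]–[11]. Slow adaptation with unmodeled dynamics is analyzed by averaging in [12]–[14]. In particular, circular parameter paths under step commands appear in [14, Ch. 6], and Lemma 1 below is a computation of that kind. Our main results concern the ideal case, in which matching is exact and every solution is bounded. Standard averaging does not give the size of the peak, because it ceases to apply when the frozen loop loses stability. To pass that point we use Neishtadt's idea of delayed loss of stability [15].

We first prove an upper bound for all $\gamma,\ell>0$, which gives the exponent zero for $\gamma\ge\ell$ without projection. We then give a root locus criterion for stabilizing initial gains and commands of bounded variation. Outside one borderline case, it determines the worst peak up to constants for all $\gamma>0$, all $\ell\ge1$ and all signal sizes. We are not aware of an earlier lower bound or criterion of this kind for CRM peaking.

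Section II contains the upper bound. Section III describes the motion of the gains, and Section IV proves the criterion. Sections V and VI treat constant commands and disturbances.

## II. CRM-Based Adaptive Control without Projection

### A. The adaptive system

Consider the single-input case of the design in [1, Sec. IV], with projection removed:
$$\dot x=Ax+b\lambda u+\nu,\qquad u=\theta^Tx+kr,$$
$$\dot x_m=A_mx_m+br-Le,\qquad e=x-x_m,\qquad L=-A_m-\ell I,$$
$$\dot\theta=-\gamma(b^Te)x,\qquad \dot k=-\gamma(b^Te)r .$$
Here $x\in\mathbb R^n$, $b\neq0$, $\lambda,\gamma,\ell>0$, and $A_m=A+\lambda b\theta^{*T}$ is Hurwitz. Our $\ell$ is $|g|$ in [1, Assumption 1], and a factor $1/2$ has been absorbed in $\gamma$. The disturbance $\nu$ is zero except in Lemma 5 and Section VI. The open-loop model is $\dot x_m^o=A_mx_m^o+br$ with $x_m^o(0)=x_m(0)$.

Define
$$q=\lambda(\theta-\theta^*),\quad \kappa=\lambda k,\quad p=(q,\kappa),\quad p^*=(0,1),\quad \phi=(x,r),$$
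$$\mathcal A(q)=A_m+bq^T,\quad w=(p-p^*)^T\phi,\quad z=\frac{\ell\, b^Te}{|b|^2},\quad \epsilon=\frac{\lambda\gamma|b|^2}{\ell}.$$
Then $\dot e=-\ell e+bw+\nu$. With $\nu_1=b^T\nu/|b|^2$, we obtain the closed system
$$\dot x=\mathcal A(q)x+b\kappa r+\nu,\qquad \dot z=\ell(w+\nu_1-z),\qquad \dot p=-\epsilon z\phi. \tag{1}$$
The equations are invariant under the scaling
$$(x,x_m,r,\nu,\gamma)\mapsto(x/R,\;x_m/R,\;r/R,\;\nu/R,\;\gamma R^2). \tag{2}$$

We write $p_0=(q_0,\kappa_0)$ for the initial gains, $\Delta=|p_0-p^*|$, and $\operatorname{Var}$ for total variation. The positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend on the plant, on $A_m$ and on $p_0$, but not on $\gamma$, $\ell$ or the command.

### B. Bounds on $x$ and $x_m$

**Theorem 1.** *Let $|x(0)|,|x_m(0)|,\|r\|_\infty\le R$. For all initial gains and all $\gamma,\ell>0$,*
$$\|x\|_\infty+\|x_m\|_\infty\le C\left(R+\sqrt{\frac{\ell\Delta+\Delta^2}{\lambda\gamma}}\right), \tag{3}$$
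*where $C$ depends only on $A_m$ and $b$. If $e(0)=0$, then also*
$$\|\dot p\|_2^2\le\tfrac12\epsilon\Delta^2\|\phi\|_\infty^2. \tag{4}$$

*Proof.* The usual function $V=|e|^2+|p-p^*|^2/(\lambda\gamma)$ satisfies $\dot V=-2\ell|e|^2$. Hence $|e|^2\le V(0)$ and $\|e\|_2^2\le V(0)/(2\ell)$, and $X=\|\phi\|_\infty$ is finite. This gives (4).

We next bound the effect of $e(0)$ on the gains. Let $\hat V$ be $V$ with $e$ replaced by $\hat e=e-e(0)\mathrm e^{-\ell t}$. Then
$$\dot{\hat V}=-2\ell|\hat e|^2-2b^Te(0)\mathrm e^{-\ell t}w\le4|b|RX\mathrm e^{-\ell t}\sqrt{\lambda\gamma\hat V}.$$
Integrating the resulting inequality for $\sqrt{\hat V}$ gives
$$\|q\|_\infty\le\Delta+2\epsilon RX/|b|. \tag{5}$$

Let $A_m^TP+PA_m=-2I$ and $U=\frac12x_m^TPx_m$, so that
$$\dot U=-|x_m|^2+x_m^TP(br+A_me)+\ell x_m^TPe .$$
We have $e=bz/\ell+e_\perp\mathrm e^{-\ell t}$, where $e_\perp$ is the part of $e(0)$ orthogonal to $b$. Since $x_m=x-e$ and $\dot q=-\epsilon zx$,
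$$\ell x_m^TPe\le\ell x^TPe=-\epsilon^{-1}b^TP\dot q+\ell\mathrm e^{-\ell t}x^TPe_\perp .$$
Therefore
$$\dot U\le-cU+C(R^2+V(0))+CRX\ell\mathrm e^{-\ell t}-\epsilon^{-1}b^TP\dot q .$$
Integration by parts gives $\big|\int_0^t\mathrm e^{-c(t-s)}\dot q\,ds\big|\le2\|q\|_\infty$. Together with (5), this yields
$$\sup U\le C\big(R^2+V(0)+RX+\Delta/\epsilon\big).$$
Since $X^2\le C(\sup U+V(0)+R^2)$, the term $RX$ can be absorbed by Young's inequality. Finally $V(0)\le4R^2+\Delta^2/(\lambda\gamma)$, and (3) follows. ∎

*Remark 1.* For $\gamma\ge\ell\ge1$ the right side of (3) is bounded independently of the gains. Thus the term $|e(0)|\sqrt\ell$ in the projection-free estimate of [1] does not correspond to an actual peak. Also, the coefficient of $\sqrt{\ell/\gamma}$ in (3) grows as the square root of the parameter error, whereas in [1] it grows linearly.

## III. Motion of the Adaptive Parameters

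From now on, $\ell\ge1$ and $\mathcal A(q_0)=A+\lambda b\theta(0)^T$ is Hurwitz.

### A. The arc and its root locus

Put
$$v=-A_m^{-1}b,\qquad d=1-q^Tv,\qquad \mu=\kappa/d .$$
Then $\mathcal A(q)v=-d\,b$ and $\det\mathcal A(q)=d\det A_m$. In particular, $d>0$ whenever $\mathcal A(q)$ is Hurwitz. The number $\mu$ is the steady-state gain of the frozen loop relative to that of the model. With $\xi=x-\mu rv$,
$$\dot x=\mathcal A(q)\xi,\qquad w=(\mu-1)r+q^T\xi. \tag{6}$$
Setting $\xi=0$ and $z=w$ in (1) gives $\dot p=\epsilon r^2f(p)$, where
$$f(p)=(1-\mu)(\mu v,\,1).$$

**Lemma 1.** *The solution $\bar p=(\bar q,\bar\kappa)$ of $\bar p'=f(\bar p)$, $\bar p(0)=p_0$, exists for all $\tau\ge0$ and converges in $\{d>0\}$. Along it, $\mu$ moves monotonically from $\mu_0$ to $1$, strictly so if $\mu_0\ne1$. Moreover $\bar q=q_0+\sigma(\mu)v$, where*
$$\sigma(\mu)=\frac{d_0}{|v|^2}\left(1-\sqrt{\frac{1+|v|^2\mu_0^2}{1+|v|^2\mu^2}}\right). \tag{7}$$

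*Proof.* Let $q_\perp$ be the part of $q$ orthogonal to $v$, and let $H=d^2+|v|^2\kappa^2$. Then $(q_\perp,H,\mu)$ are smooth coordinates on $\{d>0\}$. In these coordinates the equation reads
$$q_\perp'=0,\qquad H'=0,\qquad \mu'=-\frac{1+|v|^2\mu^2}{d}(\mu-1). \tag{8}$$
The claims follow from $H=d^2(1+|v|^2\mu^2)$ and $d=d_0-\sigma|v|^2$. ∎

We call $\mathcal C(p_0)=\bar p([0,\infty])$ the *arc* of $p_0$. It is defined in the same way for any point with $d>0$. Let $\Sigma$ be the compact interval of values of (7) for $\mu$ between $\mu_0$ and $1$. The poles of the frozen loop along the arc are the eigenvalues of
$$A+\lambda b\theta(0)^T+\sigma bv^T,\qquad\sigma\in\Sigma. \tag{9}$$
They form a segment of a root locus.

**Definition 1.** The number $\alpha^*$ is the largest real part of an eigenvalue of (9) over $\sigma\in\Sigma$.

### B. Bounds on the distance from the arc

**Lemma 2.** *Let $\mathcal N\subset\{d>0\}$ be compact, and let $\|r\|_\infty,\operatorname{Var}r\le1$. Suppose that $p\in\mathcal N$ and $1+|x|\le X$ on $I=[t_0,t_1]$. Put*
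$$D=\epsilon X\left(1+|z(t_0)|/\ell+\|\xi\|_{L_1(I)}+\operatorname{Var}_Ip\right).$$
*Then $\dot p=\epsilon r^2f(p)+\rho$ on $I$, and*
$$\|\rho\|_{L_1(I)}\le C_0D,\qquad \operatorname{dist}\big(p(t),\mathcal C(p(t_0))\big)\le C_0D,\qquad \operatorname{Var}_Ip\le C_0(1+D).$$
*The constant $C_0$ depends only on $\mathcal N$ and $v$.*

*Proof.* Let $\zeta=z-(\mu-1)r$. By (6), in the sense of measures,
$$\mathrm d\zeta=\ell(q^T\xi-\zeta)\,\mathrm dt-\mathrm d\big((\mu-1)r\big).$$
Hence, on $I$,
$$\|\zeta\|_1\le C\|\xi\|_1+\ell^{-1}\big(|\zeta(t_0)|+\operatorname{Var}((\mu-1)r)\big).$$
Since $\rho=-\epsilon[(\mu-1)r\,(\xi,0)+\zeta\phi]$, the first bound follows.

By (8), $q_\perp$ and $H$ change by at most $CD$, and
$$\dot\mu=-\epsilon r^2\vartheta(t)(\mu-1)+O(|\rho|),\qquad\vartheta\ge c .$$
Variation of constants places $\mu(t)$ within $CD$ of the interval between $\mu(t_0)$ and $1$. This proves the second bound. The same equation gives $\epsilon\int_Ir^2|\mu-1|\le C(1+D)$. As $|f|\le C|\mu-1|$, the third bound follows. ∎

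### C. Passage into the right half-plane

In this subsection $r\equiv1$. With $y=(x,z)$, the system (1) becomes
$$E\dot y=F(p)\big(y-h_0(p)\big),\qquad\dot p=\epsilon G(y),$$
where
$$E=\begin{bmatrix}I&0\\0&1/\ell\end{bmatrix},\quad F=\begin{bmatrix}\mathcal A(q)&0\\q^T&-1\end{bmatrix},\quad h_0=(\mu v,\,\mu-1),\quad G(y)=-z\,(x,1).$$
The matrix $F$ is invertible along the whole arc, whether or not it is Hurwitz. The next lemma is a version of Neishtadt's exponential estimate [15]; see also [16]. We give the proof because uniformity in $\ell$ is needed.

**Lemma 3.** *There are $c_0>0$ and a neighborhood of $\mathcal C(p_0)$ on which, for all small $\epsilon$ and all $\ell\ge1$, some smooth function $h$ satisfies*
$$|h-h_0|\le C\epsilon,\qquad|\partial h|\le C,\qquad|F(h-h_0)-\epsilon E\,\partial h\,G(h)|\le C\mathrm e^{-c_0/\epsilon}.$$

*Proof.* Let $\mathcal U_\delta$ be the complex $\delta$-neighborhood of the arc. Choose $\delta$ so that $|d|$ is bounded away from zero on $\mathcal U_{3\delta}$. Define
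$$h_{j+1}=h_0+\epsilon F^{-1}E\,\partial h_j\,G(h_j),\qquad g_j=h_{j+1}-h_j .$$
These functions are holomorphic, and real at real points. Let $\|\cdot\|_j$ be the supremum on $\mathcal U_{2\delta-jK\epsilon}$, with $K$ to be chosen. Since $|E|\le1$, we have $\|g_0\|_0\le C_1\epsilon$.

Suppose that $\|g_i\|_i\le2^{-i}C_1\epsilon$ for $i<j$. Then $\|h_i-h_0\|_{j-1}\le2C_1\epsilon\le1$ for $i\le j$. Apply Cauchy's estimate to the two derivatives in
$$g_j=\epsilon F^{-1}E\big[\partial g_{j-1}\,G(h_j)+\partial h_{j-1}\big(G(h_j)-G(h_{j-1})\big)\big].$$
This gives $\|g_j\|_j\le(C_2/K)\|g_{j-1}\|_{j-1}$, with $C_2$ independent of $K$ and $j$. The choice $K=2C_2$ closes the induction.

Take $h=h_J$ with $J=\lfloor\delta/(K\epsilon)\rfloor$. The last expression in the statement equals $|Fg_J|\le C2^{-J}$ on $\mathcal U_\delta$. Cauchy's estimate bounds $\partial h$ on $\mathcal U_{\delta/2}$. ∎

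Let $\alpha(\tau)$ be the largest real part of an eigenvalue of $\mathcal A(\bar q(\tau))$, and let $\bar\mu(\tau)$ be the value of $\mu$ at $\bar p(\tau)$. If $\alpha^*>0$, then $\tau_c=\inf\{\tau:\alpha(\tau)>0\}$ is positive and finite.

**Lemma 4.** *Let $\alpha^*>0$. There is $\tau_1>\tau_c$, with $\alpha(\tau_1)>0$ and $\bar\mu(\tau_1)\ne0$, that has the following property. If $|y(0)|\le Y$, $|p(0)-p_0|\le Y\epsilon$ and $\epsilon\le\epsilon_0(Y)$, then on $[0,\tau_1/\epsilon]$*
$$|p(t)-\bar p(\epsilon t)|\le C\epsilon,\qquad|\xi(t)|\le C(\mathrm e^{-ct}+\epsilon),\qquad|z(t)|\le C .$$
*The constants may depend on $Y$.*

*Proof.* The function $\max(\alpha,-1/4)$ is continuous, nonpositive on $[0,\tau_c]$, and negative at $0$. We can therefore choose $\tau_1$ as in the statement, close to $\tau_c$, and a smooth function $\beta>\max(\alpha,-1/4)$ on $[0,\tau_1]$, so that
$$\int_0^\tau\beta\le-c_1\tau\quad(0\le\tau\le\tau_1),\qquad\int_0^{\tau_1}\max(\beta,0)\le c_0/2, \tag{10}$$
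with $c_1>0$. Let $P(\tau)>0$ solve
$$(\mathcal A(\bar q)-\beta I)^TP+P(\mathcal A(\bar q)-\beta I)=-\big(1+\max|\bar q|^2\big)I .$$

Fix $X>Y$. Consider the maximal initial subinterval of $[0,\tau_1/\epsilon]$ on which $|x|\le X$ and $|p-\bar p(\epsilon t)|\le\sqrt\epsilon$. On it, (1) gives $|z|\le C_X$ and $|\dot p|\le C_X\epsilon$. By Lemma 3, the deviation $\eta=(\eta_1,\eta_2)=y-h(p)$ satisfies
$$E\dot\eta=F(p)\eta+g,\qquad|g|\le C_X\epsilon|\eta|+C\mathrm e^{-c_0/\epsilon}.$$

Put $W=\eta_1^TP(\epsilon t)\eta_1+\eta_2^2/\ell$. Using $2\eta_2\bar q^T\eta_1\le\eta_2^2+|\bar q|^2|\eta_1|^2$ and $-2\beta/\ell\le1/2$, we obtain
$$\dot W\le2\beta W-\big(\tfrac12-C\sqrt\epsilon-C_X\epsilon\big)|\eta|^2+C|\eta|\mathrm e^{-c_0/\epsilon}\le2\beta W+C\mathrm e^{-2c_0/\epsilon}$$
for small $\epsilon$. By (10),
$$W(t)\le W(0)\mathrm e^{-2c_1t}+C\epsilon^{-1}\mathrm e^{-c_0/\epsilon}.$$
Hence $|\xi|\le C(\mathrm e^{-c_1t}+\epsilon)$, with $C$ independent of $X$. Choose $X$ larger than the resulting bound on $|x|$.

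Lemma 2 now gives $\|\rho\|_1\le C\epsilon$, and the Gronwall–Bellman inequality gives $|p-\bar p(\epsilon t)|\le C\epsilon$. Both conditions defining the subinterval thus hold strictly, so it is all of $[0,\tau_1/\epsilon]$. ∎

### D. Growth after the command is removed

**Lemma 5.** *Let $S=S^T$, $q_1\in\mathbb R^n$ and $\beta,\delta,W_0>0$ satisfy*
$$(\mathcal A(q)-\beta I)^TS+S(\mathcal A(q)-\beta I)\ge2I\quad\text{for }|q-q_1|\le2\delta. \tag{11}$$
*Suppose that $|q(T)-q_1|\le\delta$ and $x(T)^TSx(T)\ge W_0$. Suppose also that $r=0$ and $|S|^2|\nu|^2\le\beta W_0$ for $t\ge T$. Then*
$$\epsilon\Big(z(T)^2+\sup_{t\ge T}|x|^2\Big)\ge c,$$
*where $c$ depends only on $b$ and on bounds for $q_1,S,\beta,\delta,W_0$.*

*Proof.* Let $t_2\le\infty$ be the first time after $T$ at which $|q-q(T)|=\delta$. Put $W=x^TSx$. On $[T,t_2)$ we have $\dot W\ge2\beta W+|x|^2-\beta W_0$. Thus $W\ge W_0$ there, and
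$$\dot W\ge\beta W+|x|^2. \tag{12}$$
If $t_2=\infty$, then $x$ is unbounded and we are done.

Otherwise, $W\ge W_0$ implies $|\nu|\le C|x|$, so $\frac{d}{dt}(z^2/\ell)\le-z^2+C|x|^2$. Integrating this inequality and (12) gives
$$\operatorname{Var}_{[T,t]}q\le\epsilon\int_T^t|z||x|\le C\epsilon\big(z(T)^2+W(t)\big),\qquad T\le t\le t_2. \tag{13}$$
At $t=t_2$ the left side is at least $\delta$. ∎

## IV. A Root Locus Criterion for Peaking

### A. Bounds on the peak and on the parameter derivatives

Define the worst peak for data of size $R$ by
$$M(R,\gamma,\ell)=\sup\big\{\|x\|_\infty:\ |x(0)|,\ |x_m(0)|,\ \|r\|_\infty,\ \operatorname{Var}r\le R\big\}.$$
Commands of bounded variation include all finite sequences of steps and filtered steps. The following theorem is our main result.

**Theorem 2.** *Let the initial gain be stabilizing. There are constants $C,c>0$ such that the following hold for all $R>0$, $\gamma>0$ and $\ell\ge1$.*

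*(i) If $\alpha^*<0$, then*
$$R\le M(R,\gamma,\ell)\le CR .$$
*For data of size $R$ with $e(0)=0$, also $\|\dot p\|_2\le CR\sqrt{\gamma/\ell}$.*

*(ii) If $\alpha^*>0$, then*
$$c\big(R+\sqrt{\ell/\gamma}\big)\le M(R,\gamma,\ell)\le C\big(R+\sqrt{\ell/\gamma}\big).$$
*Moreover, let $x(0)=x_m(0)=0$ and $0<R\le c\sqrt{\ell/\gamma}$. A single pulse of height $R$ and duration $\tau_1/(\epsilon R^2)$ then produces*
$$\|x\|_\infty\ge c\sqrt{\ell/\gamma},\qquad\|\dot\theta\|_2\ge c. \tag{14}$$

*Proof.* The bound $M\ge R$ follows by taking $|x(0)|=R$. By (2) we may assume $R=1$. Theorem 1 then gives $M\le C(1+\epsilon^{-1/2})$.

(i) It remains to treat small $\epsilon$. Let $\mathcal N$ be a compact neighborhood of the arc on which $\mathcal A(q)$ is Hurwitz, and let $C_0$ be as in Lemma 2. Consider an interval $[0,t_1]$ on which
$$p\in\mathcal N,\qquad\operatorname{Var}p\le2C_0+1. \tag{15}$$
Let $\mathcal A(q)^TP(q)+P(q)\mathcal A(q)=-I$. Along solutions of $\dot\eta=\mathcal A(q(t))\eta$, the function $W=\eta^TP(q)\eta$ satisfies $\dot W\le(-c+C|\dot q|)W$. By (15), the transition matrix is therefore bounded by $C\mathrm e^{-c(t-s)}$.

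Now $\mathrm d\xi=\mathcal A(q)\xi\,\mathrm dt-v\,\mathrm d(\mu r)$ and $\operatorname{Var}(\mu r)\le C$. Hence $\|\xi\|_\infty+\|\xi\|_1\le C$, independently of $t_1$. Since $|z(0)|/\ell\le C$, Lemma 2 applies with $D\le C\epsilon$. For small $\epsilon$, it places $p$ in the interior of $\mathcal N$ and gives $\operatorname{Var}p\le2C_0$. Thus (15) holds for all time, and $\|x\|_\infty\le C$. The bound on $\dot p$ follows from (4).

(ii) It suffices to prove (14), since every class of data contains sufficiently low pulses. After scaling, the restriction on the height says that $\epsilon$ is small. Let $T=\tau_1/\epsilon$ and $q_1=\bar q(\tau_1)$. By Lemma 4,
$$q(T)=q_1+O(\epsilon),\qquad x(T)=\bar\mu(\tau_1)v+O(\epsilon),\qquad|z(T)|\le C .$$

We claim that $v$ excites an unstable mode of $\mathcal A(q_1)$. Let $\psi^*\mathcal A(q_1)=s\psi^*$ with $\psi\neq0$ and $\operatorname{Re}s>0$. Then $\psi^*b\ne0$, since otherwise $s$ would be an eigenvalue of $A_m$. Hence $s\psi^*v=-d\,\psi^*b\ne0$, which proves the claim.

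Choose $\beta>0$ smaller than every positive real part in the spectrum of $\mathcal A(q_1)$. Let $\Pi_u,\Pi_s$ be the unstable and stable projections of $B=\mathcal A(q_1)-\beta I$. For $\varkappa>0$ put
$$S=\int_0^\infty\Big(\mathrm e^{-B^Tt}\Pi_u^T\Pi_u\mathrm e^{-Bt}-\varkappa\,\mathrm e^{B^Tt}\Pi_s^T\Pi_s\mathrm e^{Bt}\Big)dt .$$
Then $B^TS+SB=\Pi_u^T\Pi_u+\varkappa\Pi_s^T\Pi_s>0$. Since $\Pi_uv\ne0$, we have $v^TSv>0$ for small $\varkappa$. After rescaling $S$, (11) holds for some $\delta>0$. Lemma 5, with $W_0=\frac12\bar\mu(\tau_1)^2v^TSv$, gives $\epsilon\|x\|_\infty^2\ge c$.

By Theorem 1, the time $t_2$ in the proof of Lemma 5 is finite and $\epsilon W(t_2)\le C$. Then (12) and (13) give
$$\operatorname{Var}_{[T,t]}q\le C\epsilon+C\mathrm e^{-\beta(t_2-t)}.$$
So $q$ travels a distance of at least $\delta/2$ during an interval of bounded length that ends at $t_2$. The Cauchy–Schwarz inequality gives $\|\dot q\|_2\ge c$. ∎

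*Remark 2.* The lower bounds (14) do not depend on the height of the pulse. In case (ii), the map from $r$ to $x$ for the system at rest is therefore discontinuous at $r=0$ in the supremum norm. This holds for every $\gamma>0$ and $\ell\ge1$, including $\gamma=\ell$. Reducing $\gamma$ makes the worst peak grow without bound, and does not bring the worst value of $\|\dot\theta\|_2$ to zero.

*Remark 3.* The solutions in (14) have $e(0)=0$, so they satisfy $|p-p^*|\le\Delta$. The lower bounds thus remain valid with any projection algorithm that is inactive on this ball.

### B. Effect of the order of the plant

**Corollary 1.** *Let $(A_m,b)$ be controllable. If $n=1$, or if $n=2$ and $b^TA_m^{-1}b=0$, then $\alpha^*<0$ for every stabilizing $(\theta(0),k(0))$. In every other case, $\alpha^*>0$ on a nonempty open set of stabilizing $(\theta(0),k(0))$.*

*Proof.* Along the arc, $\det\mathcal A(q)$ keeps its sign and the trace changes by $\sigma v^Tb$. This proves the first statement.

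Let $\chi_q$ be the characteristic polynomial of $\mathcal A(q)$. Then $\chi_{q+\sigma v}=\chi_q-\sigma N$, where $N(s)=v^T\operatorname{adj}(sI-A_m)b$. Here $N(0)=|v|^2\det(-A_m)>0$, and the coefficient of $s^{n-1}$ in $N$ is $v^Tb$. In the remaining cases we can therefore choose $\omega,a>0$ such that $N(i\omega)/(i\omega+a)^{n-2}$ is not real.

By controllability, some $q_c$ has $\chi_{q_c}=(s^2+\omega^2)(s+a)^{n-2}$. The root $i\omega$ moves with $\sigma$ at the rate
$$\frac{N(i\omega)}{2i\omega(i\omega+a)^{n-2}},$$
which has nonzero real part. For small $\delta$ of the appropriate sign, $q_0=q_c-\delta v$ is thus stabilizing, while $\mathcal A(q_c+\delta v)$ has an eigenvalue in the open right half-plane.

Choose $k(0)$ so that $\mu_0=-1/2$. By (7), $\Sigma$ contains a neighborhood of zero whose size stays bounded below as $\delta\to0$. It therefore contains $2\delta$, and $\alpha^*>0$. Openness follows from the continuity of $\alpha^*$ in $p_0$. ∎

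### C. An example with zero initial gains

Let $\lambda=1$, $\theta(0)=0$, $k(0)=0$, $a>0$, and
$$A=\begin{bmatrix}-3&1\\-6-a&2\end{bmatrix},\qquad A_m=\begin{bmatrix}-3&1\\-4&1\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix}.$$
The characteristic polynomials are $s^2+s+a$ and $(s+1)^2$, so the plant is stable for every $a$. We have $v=(1,3)^T$, $d_0=a$, $\mu_0=0$ and $\Sigma=[0,\,a/(11+\sqrt{11})]$. The matrix (9) has trace $3\sigma-1$ and positive determinant. Put
$$a_c=\frac{11+\sqrt{11}}{3}\approx4.77 .$$
For $a<a_c$ the peak is at most $CR$ for all $\gamma>0$ and $\ell\ge1$. For $a>a_c$, arbitrarily small pulses drive the plant from rest to an amplitude of order $\sqrt{\ell/\gamma}$. The adaptive law corrects the low steady-state gain partly by positive feedback along $v$, and this feedback removes the damping.

## V. Peaking with a Constant Command

The pulse in Theorem 2 depends on the gains. We now keep the command and the initial condition fixed.

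We use the center-stable manifold theorem [17, Theorem III.7] in the following form. Suppose that a fixed point of a smooth local diffeomorphism has an eigenvalue outside the unit circle. Then the points whose forward orbits stay in some neighborhood of it lie on a $C^1$ submanifold of positive codimension. Related arguments have been used for limiting adaptive gains [18] and for gradient descent [19].

**Theorem 3.** *Fix $\gamma>0$ and $r\equiv1$. There is a null set $Z$ of initial conditions $(x(0),x_m(0),p_0)$ with the following property. Take an initial condition outside $Z$ with a stabilizing gain and $\alpha^*>0$. Suppose that $\mathcal A(\bar q(\tau))$ has no imaginary eigenvalue for $\tau_c<\tau\le\infty$. Then, for all large integers $\ell$,*
$$c\sqrt\ell\le\|x_m-x_m^o\|_\infty\le C\sqrt\ell,$$
*and the same bounds hold for $\|x\|_\infty$. The constants depend on $\gamma$ and on the initial condition.*

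*Proof.* Let $Z_\ell$ be the set of initial conditions whose solutions converge to an equilibrium with an eigenvalue in the open right half-plane. Apply the theorem just quoted to the time-one map. Countably many of the resulting neighborhoods cover these equilibria, and each such solution eventually stays in one of them. Preimages of null sets under local diffeomorphisms are null, so $Z_\ell$ is null. Put $Z=\bigcup_{\ell\in\mathbb N}Z_\ell$.

The signals $e$, $p$ and $x_m^o$ are bounded independently of $\ell$, and Theorem 1 gives the upper bounds. Let $X=1+\|x\|_\infty$, and suppose that $\epsilon X^2\le\delta$. We show that, if $\delta$ is a sufficiently small constant and $\ell$ is large, the initial condition lies in $Z_\ell$.

On $[0,1]$ we have $|x|\le C$ and $|z|\le C(1+\ell\mathrm e^{-\ell t})$. Hence $|y(1)|\le C$ and $|p(1)-p_0|\le C\epsilon$. Apply Lemma 4 from time $1$. At $T=1+\tau_1/\epsilon$ it gives $|p(T)-\bar p(\tau_1)|\le C\epsilon$. For $t\ge T$, (1) gives $|z|\le CX$ and $|\dot p|\le C\delta$.

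Let $\mathcal N\subset\{d>0\}$ be a compact neighborhood of $\bar p([\tau_1,\infty])$ on which $\mathcal A(q)$ is hyperbolic and unstable. Suppose that (15) holds on $I=[T,t_1]$. For fixed $t\in I$, write
$$\dot\xi(s)=\mathcal A(q(t))\xi(s)+\big[\mathcal A(q(s))-\mathcal A(q(t))\big]\xi(s)-\dot\mu(s)v .$$
Solve for the stable component forward from $T$, and for the unstable component backward from $t_1$. This gives
$$|\xi(t)|\le CX\big(\mathrm e^{-c(t-T)}+\mathrm e^{-c(t_1-t)}\big)+C\int_I\mathrm e^{-c|t-s|}\big(\delta|t-s||\xi(s)|+|\dot\mu(s)|\big)ds .$$
Integrating in $t$ and absorbing the term with $\delta$, we get $\|\xi\|_{L_1(I)}\le CX$. Lemma 2 therefore applies with $D\le C\delta$. The arc of $p(T)$ lies within $C\epsilon$ of $\bar p([\tau_1,\infty])$, so (15) persists for all $t\ge T$, as in the proof of Theorem 2(i).

Thus $p$ converges to a point of $\mathcal N$. Barbalat's lemma gives $e\to0$, and hence $x\to v$. The solution therefore converges to an equilibrium. Linearize (1) there, and consider the vector with $(x,z,p)$-components
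$$\left((sI-A_m)^{-1}b,\ \ \frac1{1+s/\ell},\ \ -\frac{\epsilon\,(v,1)}{s(1+s/\ell)}\right).$$
For $\operatorname{Re}s>0$, it is an eigenvector with eigenvalue $s$ provided that
$$\chi_q(s)+\frac{\epsilon(1+|v|^2)\det(sI-A_m)}{s(1+s/\ell)}=0 .$$
The polynomial $\chi_q$ has a root in the open right half-plane, where $|1+s/\ell|\ge1$. By Rouché's theorem and the compactness of $\mathcal N$, this equation also has such a root for all small $\epsilon$. Hence the initial condition lies in $Z_\ell$. ∎

*Remark 4.* Under the hypotheses of Theorem 3, the smallest peaking exponent at fixed $\gamma$ is exactly $1/2$. The hypothesis on the eigenvalues is automatic if $n=2$ and $k(0)\ge0$. Indeed, the determinant is then positive along the arc. The trace has derivative $(1-\bar\mu)\bar\mu\,b^Tv$, which has constant sign for $\tau>0$ and is positive when $\alpha^*>0$.

## VI. Robustness of Peaking to Disturbances

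A delayed loss of stability is usually destroyed by small disturbances. For second-order plants we give a condition under which the peak survives all of them. The condition says that oscillation at the crossing frequency pushes the gains further toward instability.

**Theorem 4.** *Let $n=2$, $k(0)\ge0$ and $\alpha^*>0$, with a stabilizing initial gain. Let $\pm i\omega$ be the eigenvalues of $\mathcal A(\bar q(\tau_c))$, and suppose that*
$$\operatorname{Re}\,b^T(i\omega I-A_m)^{-1}b<0. \tag{16}$$
*There are $\ell_0,\nu_0,c>0$ with the following property. Let $\ell\ge\ell_0$, $0<R\le c\sqrt{\ell/\gamma}$ and $x(0)=x_m(0)=0$. For every disturbance with $\|\nu\|_\infty\le\nu_0R$, some pulse of height $R$ produces $\|x\|_\infty\ge c\sqrt{\ell/\gamma}$.*

*Proof.* Solutions exist for all time, since $\dot V\le|\nu|^2/(2\ell)$. Scale to $R=1$, and first apply $r\equiv1$. Write $p_c=(q_c,\kappa_c)=\bar p(\tau_c)$ and $\mu_c=\bar\mu(\tau_c)>0$.

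*Approach to the crossing.* Fix $\tau_0<\tau_c$. By Remark 4, $\alpha<0$ on $[0,\tau_0]$. Repeat the proof of Lemma 4 on this interval, with $\beta$ a negative constant and with $\sqrt{\epsilon+\nu_0}$ in place of $\sqrt\epsilon$. The bound on $g$ gains a term $C\nu_0$, so $|\xi|\le C(\mathrm e^{-ct}+\epsilon+\nu_0)$. The bound on $\|\zeta\|_1$ in Lemma 2 gains a term $C\nu_0/\epsilon$. Hence, at $t_0=\tau_0/\epsilon$,
$$|p(t_0)-\bar p(\tau_0)|\le C_{\tau_0}(\epsilon+\nu_0). \tag{17}$$

*An increasing function near the crossing.* The flow $\varphi_t$ of $\dot x=\mathcal A(q_c)x+b\kappa_c$ has period $T_0=2\pi/\omega$. Its orbits are $\mu_cv+\operatorname{Re}(a\psi\mathrm e^{i\omega t})$ with $a\in\mathbb C$, where $\psi=(i\omega I-A_m)^{-1}b$ and $q_c^T\psi=1$. Let
$$\Psi(x)=-(q_c^Tx+\kappa_c-1)\,b^Tx .$$
By Remark 4 and (16), the mean of $\Psi$ over the orbit through $x$ satisfies
$$\bar\Psi(x)=(1-\mu_c)\mu_c\,b^Tv-\tfrac12|a|^2\operatorname{Re}\,b^T\psi\ge c(1+|x|^2).$$
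The quadratic polynomial $Q(x)=T_0^{-1}\int_0^{T_0}t\,\Psi(\varphi_tx)\,dt$ has derivative $\Psi-\bar\Psi$ along this flow. Define
$$J=b^Tq-\epsilon\Big(Q(x)+\frac{z\,b^Tx+c_1z^2}{\ell}\Big).$$
We use $z=w+\nu_1-\dot z/\ell$ and $\frac d{dt}(z^2/\ell)\le-z^2+(w+\nu_1)^2$. For $|p-p_c|\le\delta$ these give
$$\epsilon^{-1}\dot J\ge\bar\Psi(x)+c_1z^2-C(\delta+\nu_0+c_1)(1+|x|^2)-\frac C\ell|z|(1+|x|).$$
Choose $c_1,\delta,\nu_0$ small and $\ell_0$ large. Then $\kappa$ and $d$ are bounded below on this ball, and for some $c_2>0$,
$$\dot J\ge c\,\epsilon(1+|x|^2+z^2)\ge c_2(\epsilon+|\dot p|). \tag{18}$$

*Passage and growth.* Let $\delta'$ be small compared with $\delta$ and $c_2\delta$. By (17), we can choose $\tau_0$, and then $\nu_0$ and the bound on $\epsilon$, so that $|p(t_0)-p_c|\le\delta'$. If $\epsilon(1+\|x\|_\infty)^2>\delta'$, a sufficiently long pulse proves the claim.

Otherwise $|J-b^Tq|\le C\delta'$ and $|\dot p|\le C\delta'$ while $p$ remains in the ball. By (18), there is a first time $t_1>t_0$ with $|p-p_c|=\delta/2$. On $[t_1,t_1+1]$, $p$ stays in the ball and
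$$\operatorname{tr}\mathcal A(q)=b^T(q-q_c)\ge c_2\delta/2-C\delta'\ge c_2\delta/4 .$$
Since $\kappa\ge c$ and $\nu_0$ is small, integrating the plant equation over this interval shows that $|x(T)|\ge c$ at some $T\in[t_1,t_1+1]$. End the pulse at $T$.

The matrix $\mathcal A(q(T))$ lies in a fixed compact set of matrices with both eigenvalues in the open right half-plane. Hence (11) holds with $q_1=q(T)$, $S>0$ and uniform constants. After a further reduction of $\nu_0$, Lemma 5 applies. As $|z(T)|\le C(1+\sup_{t\le T}|x|)$, it gives $\epsilon(1+\|x\|_\infty^2)\ge c$ for the pulse response. This proves the claim for small $\epsilon$. ∎

*Remark 5.* In the example of Section IV-C, $b^T(sI-A_m)^{-1}b=(s+3)/(s+1)^2$ and $\omega^2=a-10/3$. Condition (16) holds exactly when $a>19/3$.

## VII. Conclusions

A stabilizing initial gain does not protect a CRM-adaptive system from peaking. For single-input plants, $\ell\ge1$ and commands of bounded variation, the root locus segment (9) separates a response proportional to the data from a peak of order $\sqrt{\ell/\gamma}$. In the second case, the worst peak stays bounded as the gains vary if and only if $\gamma/\ell$ is bounded below, and no projection is needed for this. The borderline $\alpha^*=0$ has not been treated here. Exact criteria for persistently varying commands and for plants with several inputs also remain open.

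## References

[1] T. E. Gibson, A. M. Annaswamy and E. Lavretsky, "On adaptive control with closed-loop reference models: transients, oscillations, and peaking," *IEEE Access*, vol. 1, 2013; arXiv:1304.7278.

[2] T. E. Gibson, A. M. Annaswamy and E. Lavretsky, "Adaptive systems with closed-loop reference models: stability, robustness and transient performance," arXiv:1201.4897.

[3] T.-G. Lee and U.-Y. Huh, "An error feedback model based adaptive controller for nonlinear systems," *IEEE Int. Symp. Industrial Electronics*, 1997.

[4] E. Lavretsky, "Adaptive output feedback design using asymptotic properties of LQG/LTR controllers," *IEEE Trans. Automat. Contr.*, vol. 57, 2012.

[5] V. Stepanyan and K. Krishnakumar, "MRAC revisited: guaranteed performance with reference model modification," *American Control Conference*, 2010.

[6] T. Yucelen, G. De La Torre and E. N. Johnson, "Improving transient performance of adaptive control architectures using frequency-limited system error dynamics," arXiv:1309.6693.

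[7] B. M. Jenkins, A. M. Annaswamy, E. Lavretsky and T. E. Gibson, "Convergence properties of adaptive systems and the definition of exponential stability," *SIAM J. Control Optim.*, vol. 56, 2018.

[8] Z. Zang and R. Bitmead, "Transient bounds for adaptive control systems," *IEEE Trans. Automat. Contr.*, vol. 39, 1994.

[9] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, 1985.

[10] M. D. España and L. Praly, "On the global dynamics of adaptive systems: a study of an elementary example," *SIAM J. Control Optim.*, vol. 31, 1993.

[11] K. S. Tsakalis, "Bursting scenaria in adaptive algorithms: performance limitations and some remedies," *Kybernetika*, vol. 33, 1997.

[12] P. Kokotović, B. Riedle and L. Praly, "On a stability criterion for continuous slow adaptation," *Syst. Contr. Lett.*, vol. 6, 1985.

[13] L.-C. Fu and S. Sastry, "Slow drift instability in model reference adaptive system: an averaging analysis," Memorandum UCB/ERL M86/25, 1986.

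[14] K. J. Åström and B. Wittenmark, *Adaptive Control*, 2nd ed. Addison-Wesley, 1995.

[15] A. I. Neishtadt, "Persistence of stability loss for dynamical bifurcations I," *Differential Equations*, vol. 23, 1987.

[16] K. U. Kristiansen and C. Wulff, "Exponential estimates of symplectic slow manifolds," arXiv:1208.4219.

[17] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[18] S. Townley, "Topological aspects of universal adaptive stabilization," *SIAM J. Control Optim.*, vol. 34, 1996.

[19] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, "Gradient descent only converges to minimizers," *Conference on Learning Theory*, 2016.
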